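# Marginal value functions of nonlinear programs under the Mangasarian–Fromovitz and second-order sufficient conditions

Claude

*Autonomous unpublished manuscript*

A nonlinear program with twice continuously differentiable, inf-bounded data depends on $d$ parameters. If every optimal solution satisfies the Mangasarian–Fromovitz condition and the second-order sufficient condition, the optimal value is known to be directionally differentiable. It is shown that the functions arising as its directional derivative are exactly the positively homogeneous, Lipschitz, semialgebraic functions. Each of them arises from a program with quadratic data, a single optimal solution and at most $9(d+1)^2$ constraints, the number of variables being unrestricted. Some of them require at least $d^2/36-1$ constraints. For approximation to any accuracy, $d+8$ constraints suffice.

*Key words:* Marginal Values, Parametric Optimization, Second-Order Optimality Conditions, Semialgebraic Sets.

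## 1. Introduction

Let $V\subset\mathbb R^d$ be open, and let $f_0,\dots,f_m$ be of class $C^2$ on $V\times\mathbb R^n$. With each $v\in V$ we associate the problem

$$
\text{minimize } f_0(v,x)\ \text{ subject to }\ f_i(v,x)\begin{cases}\le 0,& i=1,\dots,s,\\ =0,& i=s+1,\dots,m.\end{cases}\tag{P$_v$}
$$

Its optimal value is $p(v)$ and its set of optimal solutions is $X(v)$. As in Rockafellar [16], all problems are required to be *inf-bounded*: given $\bar v\in V$ and $\alpha\in\mathbb R$, there is an $\varepsilon>0$ such that the conditions

$$
|v-\bar v|\le\varepsilon,\quad f_0(v,x)\le\alpha,\quad f_i(v,x)\le\varepsilon\ \ (1\le i\le s),\quad |f_i(v,x)|\le\varepsilon\ \ (i>s)
$$

define a bounded set. Then $X(v)$ is nonempty and compact whenever $(\mathrm P_v)$ is feasible. Directional derivatives are taken in the Hadamard sense,

$$
p'(v;k)=\lim_{t\downarrow0,\ k'\to k}\frac{p(v+tk')-p(v)}{t},
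$$

and $p'(v;\cdot)$ is called the *marginal value function* at $v$.

Marginal values were expressed through Lagrange multipliers by Gol'shtein [10] for convex programs, by Gauvin and Dubeau [7] when the multipliers are unique, and by Janin [12] under a constant rank condition. Rockafellar [16] reached nonconvex problems with many multipliers by imposing second-order conditions on them. Further second-order results are due to Gauvin and Janin [8]. Bonnans, Ioffe and Shapiro [5] expressed the derivative, under the weakest second-order sufficient condition, as the value of an auxiliary nonconvex problem. See [6] for this theory and [1] for more recent work.

These results leave open how much structure the marginal value function has in general, and hence whether a formula like Gol'shtein's is still to be found. We answer this by determining all the functions that occur.

Let $l(v,x,y)=f_0(v,x)+\sum_{i=1}^m y_if_i(v,x)$. For a feasible $x$, the multiplier set $Y^1(v,x)$ consists of the $y\in\mathbb R^m$ with

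$$
\nabla_xl(v,x,y)=0,\qquad y_i\ge0\ \text{ and }\ y_if_i(v,x)=0\quad(1\le i\le s).
$$

The *Mangasarian–Fromovitz condition* requires that the equality constraints have independent gradients, and that some direction orthogonal to these gradients have negative inner product with the gradient of every active inequality. At an optimal solution it makes $Y^1(v,x)$ a nonempty polytope.

The critical cone $W(v,x)$ consists of the $w$ such that $\nabla_xf_i(v,x)\cdot w\le0$ for $i=0$ and for the active inequalities, while $\nabla_xf_i(v,x)\cdot w=0$ for $i>s$. Put

$$
Y^2_+(v,x)=\{y\in Y^1(v,x)\mid w\cdot\nabla^2_{xx}l(v,x,y)w>0\ \text{ for all nonzero }w\in W(v,x)\}.
$$

Suppose that each $x\in X(v)$ satisfies the Mangasarian–Fromovitz condition and

$$
\operatorname{ri}Y^1(v,x)\subset Y^2_+(v,x),\tag{1.1}
$$

where ri denotes relative interior. According to [16, Corollary 1], $X(v)$ is then finite and

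$$
p'(v;k)=\min_{x\in X(v)}\ \max_{y\in Y^1(v,x)}\nabla_vl(v,x,y)\cdot k.\tag{1.2}
$$

The marginal value function is therefore piecewise linear, and it is convex if the optimal solution is unique.

The usual second-order sufficient condition asks for less than (1.1):

$$
\max_{y\in Y^1(v,x)}w\cdot\nabla^2_{xx}l(v,x,y)w>0\quad\text{for all nonzero }w\in W(v,x).\tag{1.3}
$$

We call the problem *regular at* $v$ if it is feasible and every $x\in X(v)$ satisfies both the Mangasarian–Fromovitz condition and (1.3). An example of Gauvin and Tolle [9] shows that (1.2) can fail for such a problem.

A function is *semialgebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

**Theorem 1.** *For $h:\mathbb R^d\to\mathbb R$ the following are equivalent.*

(a) *$h=p'(v;\cdot)$ for some problem that is regular at $v$.*

(b) *$h$ is positively homogeneous, Lipschitz continuous and semialgebraic.*

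(c) *There is a problem with $V=\mathbb R^d$, regular at $0$ and with exactly one optimal solution there, such that*

$$
p(v)=p'(0;v)=h(v)\quad\text{for all }v\in\mathbb R^d.
$$

*This problem has at most $9(d+1)^2$ constraints, all inequalities, and each $f_i$ is a polynomial of degree at most two in $x$ plus a linear function of $v$.*

The bound in (c) is independent of the degree of $h$, of its number of pieces and of its singularities. These affect only the number of variables and the coefficients.

Nearly the same freedom remains under the classical sufficient condition with one multiplier, even with strict complementarity.

**Corollary 1.** *A function $h$ is the marginal value function of a problem whose only optimal solution $x$ at $v$ satisfies the Mangasarian–Fromovitz condition and*

$$
\operatorname{ri}Y^1(v,x)\cap Y^2_+(v,x)\ne\emptyset\tag{1.4}
$$

*if and only if it satisfies* (b) *and the following condition. For some $a\in\mathbb R^d$ and some subspace $E$, the difference $h(k)-a\cdot k$ depends only on the orthogonal projection of $k$ on $E$, and is positive when that projection is nonzero.*

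*The problem can then be taken as in* (c)*, with a multiplier in $Y^2_+$ all of whose components are positive.*

Thus, for a single optimal solution, (1.1) allows only convex polyhedral functions, whereas (1.4) allows every function in (b) that is positive away from the origin.

In particular, (1.2) cannot be repaired by replacing $Y^1$ with better multiplier sets independent of $k$. For $d\ge3$, Corollary 1 applies to

$$
h(k)=|k|+\big(k_1^2-\tfrac34k_2^2\big)/|k|,\qquad h(0)=0,
$$

whose Hessian is indefinite near the third unit vector. A function built from finitely many convex or concave functions by maxima and minima agrees with one of them on an open part of any nonempty open set. This $h$ is therefore not of that form.

Section 2 proves the necessity of the conditions above and states two complementary theorems. One shows that the order $d^2$ in (c) is exact, and the other concerns approximation. The construction and the remaining proofs occupy Sections 3 and 4. Throughout, the constraints may outnumber the parameters. We do not characterize the narrower class obtained when every constraint has its own independent right-hand side parameter.

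The nearest result in spirit known to us is that of Bolte, Le, Pauwels and Vaiter [4], who represent semialgebraic functions by polynomial bilevel programs, without regularity requirements. Here there is one level, the data are quadratic, the solution is regular, and the number of constraints is bounded in advance.

## 2. Second-order results

Fix $v$. For $x\in X(v)$ write $a_x(y)=\nabla_vl(v,x,y)$ and $H_x(y)=\frac12\nabla^2_{xx}l(v,x,y)$, and define

$$
\varphi_x(k,w)=\max_{y\in Y^1(v,x)}\big[a_x(y)\cdot k+w\cdot H_x(y)w\big].
$$

The next formula is known [5, 6]. We include a proof of the version needed here.

**Proposition 1.** *If the problem is regular at $v$, then $X(v)$ is finite, $p'(v;k)$ exists for every $k$, and*

$$
p'(v;k)=\min_{x\in X(v)}\ \min_{w\in W(v,x)}\varphi_x(k,w).\tag{2.1}
$$

**Proof.** By (1.3), $\varphi_x(k,\cdot)$ is coercive on $W(v,x)$, so the inner minimum is attained.

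Take $x\in X(v)$ and $w\in W(v,x)$. With derivatives evaluated at $(v,x)$, put $c_i=\nabla_vf_i\cdot k+\frac12w\cdot\nabla^2_{xx}f_i\,w$. Consider the linear program of minimizing $c_0+\nabla_xf_0\cdot w'$ subject to $c_i+\nabla_xf_i\cdot w'\le0$ for the active inequalities and $c_i+\nabla_xf_i\cdot w'=0$ for $i>s$. Its dual has feasible set $Y^1(v,x)$ and value $\varphi_x(k,w)$. Let $w'$ be a primal optimal solution.

As $t\downarrow0$ and $k'\to k$, the point $x+\sqrt t\,w+tw'$ violates the constraints of $(\mathrm P_{v+tk'})$ by $o(t)$. Its objective value is at most $p(v)+t\varphi_x(k,w)+o(t)$. Under the Mangasarian–Fromovitz condition, the distance to the feasible set is bounded by a constant times the violation, uniformly near $(v,x)$ [15]. Hence the upper limit of the difference quotients of $p$ is at most $\varphi_x(k,w)$.

Conversely, suppose that $t_j\downarrow0$, $k_j\to k$ and $p(v+t_jk_j)\le p(v)+\alpha t_j$. Choose $x_j\in X(v+t_jk_j)$ and put $\sigma_j=(|x_j-x|^2+t_j)^{1/2}$, where by inf-boundedness we may assume $x_j\to x\in X(v)$. Passing to a further subsequence, let

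$$
(x_j-x,\sqrt{t_j})/\sigma_j\to(w,\tau)\ne0.
$$

Since $t_j=o(\sigma_j)$, first-order expansion gives $w\in W(v,x)$. For $y\in Y^1(v,x)$ we have $l(v+t_jk_j,x_j,y)\le p(v)+\alpha t_j$. Expanding to second order and dividing by $\sigma_j^2$, we obtain

$$
\tau^2\big(a_x(y)\cdot k-\alpha\big)+w\cdot H_x(y)w\le0\quad\text{for all }y\in Y^1(v,x).
$$

By (1.3), $\tau\ne0$. Therefore $\varphi_x(k,w/\tau)\le\alpha$, which is the required lower estimate.

The same argument with $t_j=0$ and $x_j\ne x$ shows that the compact set $X(v)$ has no accumulation point. ∎

**Proof of necessity in Theorem 1 and Corollary 1.** The functions $\varphi_x(\cdot,w)$ have a common Lipschitz constant, and $\varphi_x(tk,\sqrt t\,w)=t\varphi_x(k,w)$. Hence (2.1) is Lipschitz and positively homogeneous. It is semialgebraic by the Tarski–Seidenberg theorem [3]. Thus (a) implies (b).

Now let $X(v)=\{x\}$, and let $\bar y$ belong to the set in (1.4), so that the problem is regular. Put $a=a_x(\bar y)$, and let $E$ be the span of the vectors $a_x(y)-a$ for $y\in Y^1(v,x)$. By (2.1), $h(k)-a\cdot k$ depends only on the projection of $k$ on $E$.

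Every $y\in Y^1(v,x)$ near $\bar y$ lies in $Y^2_+(v,x)$, and so satisfies $h(k)\ge a_x(y)\cdot k$. Because $\bar y$ is a relative interior point, the corresponding vectors $a_x(y)-a$ fill a neighborhood of $0$ in $E$. This gives the positivity. ∎

The following two theorems will be proved in Section 4.

**Theorem 2.** *For every $d$ there is a function $h$ satisfying* (b) *with the following property. Any problem that is regular at $v$ and has $p'(v;\cdot)=h$ has an optimal solution $x$ with*

$$
m\ \ge\ \dim Y^1(v,x)\ \ge\ d^2/36-1.
$$

**Corollary.** *Let $\mu(d)$ be the least number such that regular problems with at most $\mu(d)$ constraints produce all the functions in* (b)*. Then*

$$
d^2/36-1\le\mu(d)\le9(d+1)^2.
$$

**Theorem 3.** *Let $h:\mathbb R^d\to\mathbb R$ be continuous and positively homogeneous, and let $\varepsilon>0$. There is a problem with $d+8$ inequality constraints and quadratic data as in* (c)*, regular at $0$ and with exactly one optimal solution there, such that*

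$$
|p'(0;k)-h(k)|\le\varepsilon|k|\quad\text{for all }k.
$$

The number $d+8$ cannot be replaced by one smaller than $d$. Indeed, if $\dim Y^1(v,x)<d$, there is a unit vector $k$ for which $a_x(y)\cdot k$ is constant on $Y^1(v,x)$. Taking $w=0$ in (2.1) gives $p'(v;k)+p'(v;-k)\le0$. So the Euclidean norm cannot be approximated with $\varepsilon<1$.

## 3. Representation by few quadratic equations

The familiar reduction of polynomial equations to quadratic ones spends an equation on each monomial, as in Shor [17]. We need a reduction whose number of equations depends only on the dimension, and which also has a linear error bound.

**Theorem 4.** *Let $G\subset\mathbb R^D$ be a nonempty compact semialgebraic set of dimension at most $e$. Put*

$$
N=D+2e+1,\qquad M=(N+1)^2+N+3.
$$

*For some $n$ there are a polynomial map $g:\mathbb R^n\to\mathbb R^M$ of degree at most two and a linear map $\pi:\mathbb R^n\to\mathbb R^D$ such that $g^{-1}(0)$ is compact and $\pi(g^{-1}(0))=G$. Moreover, on each bounded set there is a constant $C$ with*

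$$
\operatorname{dist}(\pi\xi,G)\le C|g(\xi)|.\tag{3.1}
$$

This is compatible with Barvinok's bounds on the topology of sets defined by few quadrics [2], since those bounds grow with $n$.

We use three results from algebraic geometry.

1. A closed semialgebraic set is a finite union of sets $\{u\mid P_1(u)\ge0,\dots,P_r(u)\ge0\}$ with polynomial $P_i$ [3, Theorem 2.7.2].
2. Every variety over $\mathbb R$ is the target of a projective birational morphism from a smooth variety, which is an isomorphism over the smooth locus (Hironaka [11]).
3. A smooth affine variety of dimension at most $e$ over an infinite field has a closed embedding in affine space of dimension $2e+1$ (see [18]).

The first lemma is a form of Hironaka's uniformization in which variables and equations are counted.

**Lemma 1.** *With $G$ and $N$ as in Theorem 4, there is a polynomial map $P:\mathbb R^N\to\mathbb R^{N+1}$ whose zero set $S$ is compact and is projected onto $G$ by the first $D$ coordinates. On each bounded set, $\operatorname{dist}(z,S)\le C|P(z)|$ for some $C$.*

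**Proof.** Write $G$ as a finite union as in (1). Each member is the projection of the compact algebraic set $\{(u,t)\mid t_i^2=P_i(u)\text{ for all }i\}$, whose dimension is at most $e$.

Apply (2) to the variety defined by an irreducible component $Z$ of such a set. The resulting smooth variety is closed in the product of that variety with a projective space. Its real points therefore form a compact set, whose image lies in $Z$ and contains the smooth points of $Z$. Delete the hypersurface on which the sum of the squares of the projective coordinates vanishes. This makes the variety affine and removes no real point. The singular points of $Z$ form a compact algebraic set of smaller dimension, to which we apply the same procedure.

By induction we obtain finitely many smooth affine varieties $Z_j$ of dimension at most $e$, with compact sets of real points, and morphisms $\psi_j$ such that $G=\bigcup_j\psi_j(Z_j(\mathbb R))$.

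Let $\iota_j$ be an embedding of $Z_j$ as in (3). Then $(\psi_j,\iota_j)$ is a closed embedding in affine $N$-space. The real points of its image form a compact manifold $S_j$. If $F_j$ is a vector of generators of the ideal of the image, smoothness gives $\ker F_j'(z)=T_zS_j$ on $S_j$. By translating the maps $\iota_j$ we make the sets $S_j$ disjoint.

Let $F$ be the vector of all products containing one component from each $F_j$. Its zero set is $S=\bigcup_jS_j$, and disjointness gives $\ker F'(z)=T_zS$ on $S$.

We now reduce the number of equations. Consider the vectors $F(z)$ for $z\notin S$, together with the vectors $F'(z)\nu$ for $z\in S$ and $\nu$ a unit normal to $S$ at $z$. They are nonzero and form a semialgebraic set of dimension at most $N$. Among matrices with $N+1$ rows, those annihilating a given nonzero vector have codimension $N+1$. Hence some such matrix $T$ annihilates none of these vectors. The map $P=TF$ has zero set $S$, and $P'(z)\nu\ne0$ for every unit normal $\nu$.

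If the error bound failed, there would be a convergent sequence $z_j\notin S$ with $|P(z_j)|/\operatorname{dist}(z_j,S)\to0$. Its limit $z$ would lie in $S$. Expanding $P$ at a point of $S$ nearest to $z_j$ and passing to a subsequence, we would find a unit normal $\nu$ at $z$ with $P'(z)\nu=0$, a contradiction. ∎

Fix $r\ge1$, and let $[z]=(z^\alpha)_{|\alpha|\le r}$ be the vector of monomials in $z\in\mathbb R^N$. Introduce independent variables $\omega=(\omega_\alpha)_{|\alpha|\le r}$, except that $\omega_0$ is the constant $1$. With $e_j$ the unit multi-indices, put

$$
\begin{aligned}
\Lambda(z,\omega)&=\sum_{|\alpha|<r}\sum_{j=1}^N(\omega_{\alpha+e_j}-z_j\omega_\alpha)^2\\
&=A(\omega)-2\sum_{j=1}^Nz_jB_j(\omega)+|z|^2B_0(\omega).
\end{aligned}\tag{3.2}
$$

However large $r$ may be, only the $N+2$ quadratic forms $A,B_0,\dots,B_N$ appear here.

The residual $\Lambda$ controls only the square of $|\omega-[z]|$. To obtain a linear error bound, we therefore evaluate polynomials by a formula whose error is of second order. The same principle underlies adjoint error correction in numerical analysis [14].

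**Lemma 2.** *Write $\delta=\omega-[z]$.*

(i) *For $z$ in a bounded set, $|\delta|^2\le C\Lambda(z,\omega)$ for some $C$.*

(ii) *For every polynomial $P$ of degree at most $r$ there are quadratic forms $Q_0,\dots,Q_N$ such that*

$$
Q_0(\omega)+\sum_{j=1}^Nz_jQ_j(\omega)=P(z)+Q_0(\delta)+\sum_{j=1}^Nz_jQ_j(\delta).\tag{3.3}
$$

**Proof.** We have $\delta_0=0$ and $|\delta_{\alpha+e_j}|\le|z_j||\delta_\alpha|+\Lambda(z,\omega)^{1/2}$. Induction on $|\alpha|$ gives (i).

For (ii), define

$$
K_j(z,z')=\int_0^1\partial_jP\big(z'+t(z-z')\big)\,dt\quad(1\le j\le N),\qquad K_0(z,z')=P(z)-\sum_{j=1}^Nz_jK_j(z,z').
$$

These polynomials have degree at most $r$ and are symmetric in $(z,z')$. For $K_0$, symmetry follows from $P(z)-P(z')=\sum_j(z_j-z'_j)K_j(z,z')$. Hence $K_j(z,z')=[z']\cdot T_j[z]$ for symmetric matrices $T_j$.

Put $T(z)=T_0+\sum_jz_jT_j$. Then $[z']\cdot T(z)[z]=P(z)$ for all $z'$. Comparing coefficients in $z'$, we see that $T(z)[z]$ has the entry $P(z)$ in position $0$ and zeros elsewhere. Since $\delta_0=0$, it follows that

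$$
\omega\cdot T(z)\omega=P(z)+\delta\cdot T(z)\delta.
$$

This is (3.3) with $Q_j(\omega)=\omega\cdot T_j\omega$. ∎

**Proof of Theorem 4.** Take $P=(P_1,\dots,P_{N+1})$ from Lemma 1, and let $r$ bound its degree. Let $Q_{i0},\dots,Q_{iN}$ be the forms that Lemma 2 associates with $P_i$.

The vector $\xi$ consists of $z$, $\omega$ and further variables $b_0,\dots,b_N$, $c$ and $q_{ij}$. The map $\pi$ extracts the first $D$ coordinates of $z$. The components of $g$ are the $N+3$ functions

$$
b_j-B_j(\omega)\quad(0\le j\le N),\qquad c-|z|^2,\qquad A(\omega)-2\sum_{j=1}^Nz_jb_j+cb_0,\tag{3.4}
$$

and, for $i=1,\dots,N+1$, the functions

$$
q_{ij}-Q_{ij}(\omega)\quad(1\le j\le N),\qquad Q_{i0}(\omega)+\sum_{j=1}^Nz_jq_{ij}.\tag{3.5}
$$

There are $M$ components, each of degree at most two.

By (3.2) and Lemma 2, $g(\xi)=0$ holds exactly when $z\in S$, $\omega=[z]$, and the other variables have the values prescribed by (3.4) and (3.5). So $g^{-1}(0)$ is compact and projects onto $G$.

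Now let $\xi$ range over a bounded set. From (3.4) we get $\Lambda(z,\omega)=O(|g(\xi)|)$, and hence $|\delta|^2=O(|g(\xi)|)$. From (3.5) we get

$$
Q_{i0}(\omega)+\sum_jz_jQ_{ij}(\omega)=O(|g(\xi)|).
$$

By (3.3), $P(z)=O(|g(\xi)|)$. Lemma 1 now gives (3.1). ∎

## 4. Upper and lower estimates

The upper estimates for the number of constraints all come from one construction.

**Lemma 3.** *Let $h$ be positively homogeneous with Lipschitz constant $L$, and let $\eta\ge0$. Choose $c_0,\dots,c_d\in\mathbb R^d$ such that*

$$
\sigma(k):=\max_jc_j\cdot k\ge(L+\eta+1)|k|\quad\text{for all }k.
$$

*Let $g$ be a polynomial map of degree at most two with $M$ components, whose zero set is nonempty and lies in the ball $|\xi|\le R$, where $R>0$. Let $u$ and $u_0$ be affine maps into $\mathbb R^d$ and $\mathbb R$. Suppose that $|u(\xi)|=1$ and $u_0(\xi)=h(u(\xi))$ whenever $g(\xi)=0$, and that for some $C$,*

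$$
u_0(\xi)\ge h(u(\xi))-\eta|u(\xi)|-C|g(\xi)|\quad\text{for }|\xi|\le2R.\tag{4.1}
$$

*Then there is a problem with $d+M+3$ inequality constraints and quadratic data as in* (c)*, regular at $0$ and with exactly one optimal solution there, such that $p=p'(0;\cdot)$ and, for $|k|=1$,*

$$
h(k)-\eta\le p(k)\le\min_{g(\xi)=0}\big[h(u(\xi))+\sigma(k-u(\xi))\big].\tag{4.2}
$$

**Proof.** Put $\zeta=(t,\xi)$. For a polynomial $f$ of degree at most two, let $\hat f$ be the quadratic form that equals $t^2f(\xi/t)$ for $t\ne0$. In addition to $\hat g=(\hat g_1,\dots,\hat g_M)$, define

$$
\hat g_0=|\xi|^2-R^2t^2,\qquad\hat g_{M+1}=-\sum_{i=1}^M\hat g_i,\qquad\theta=\max_{0\le i\le M+1}\hat g_i.
$$

Since $\hat g_1,\dots,\hat g_{M+1}$ sum to zero, we have $\theta\ge0$ and $|\hat g_i|\le M\theta$ for $1\le i\le M$.

There is a $\rho>1$ such that

$$
\hat u_0\ge h(\hat u)-\eta|\hat u|-(\rho-1)\theta\quad\text{for all }\zeta.\tag{4.3}
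$$

When $|\xi|<2R|t|$, this follows on applying (4.1) at $\xi/t$ and multiplying by $t^2$. When $|\xi|\ge2R|t|$, we have $\theta\ge\frac34|\xi|^2$, while the other terms are $O(|\xi|^2)$.

With $x=(\zeta,\tau_1,\tau_2)$, consider the problem

$$
\begin{aligned}
\text{minimize }\ &f_0=\hat u_0(\zeta)+\tau_1+\tau_2\\
\text{subject to }\ &c_j\cdot(v-\hat u(\zeta))-\tau_1\le0\quad(0\le j\le d),\\
&\rho\,\hat g_i(\zeta)-\tau_2\le0\quad(0\le i\le M+1).
\end{aligned}\tag{4.4}
$$

Its value is $p(v)=\inf_\zeta\Psi(v,\zeta)$, where $\Psi=\hat u_0+\sigma(v-\hat u)+\rho\theta$. By (4.3) and the choice of $\sigma$,

$$
\Psi(v,\zeta)\ge h(v)-\eta|v|+|v-\hat u(\zeta)|+\theta(\zeta).\tag{4.5}
$$

This proves the first inequality in (4.2). The second follows on taking $\zeta=(1,\xi)$ with $g(\xi)=0$, for which $\theta=0$.

We have $\Psi(\lambda v,\sqrt\lambda\,\zeta)=\lambda\Psi(v,\zeta)$ for $\lambda\ge0$, and $\Psi$ is Lipschitz in $v$ uniformly in $\zeta$. Hence $p$ is positively homogeneous and Lipschitz, so that $p=p'(0;\cdot)$.

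If $\zeta\ne0$ and $\theta(\zeta)=0$, then $t\ne0$ and $g(\xi/t)=0$, so $|\hat u(\zeta)|=t^2>0$. By (4.5) and homogeneity there is thus a $\kappa>0$ with

$$
\Psi(0,\zeta)\ge\kappa|\zeta|^2.\tag{4.6}
$$

Bounds on $v$, on the objective and on the constraint violations therefore bound first $\zeta$ and then $\tau_1,\tau_2$. So the problem is inf-bounded. Inequality (4.6) also gives $X(0)=\{0\}$.

At this solution all constraints are active. Increasing $\tau_1$ and $\tau_2$ strictly decreases each of them, so the Mangasarian–Fromovitz condition holds. The multiplier set is the product of two unit simplices, and the critical cone is $\{\tau_1=\tau_2=0\}$. For $w=(\zeta,0,0)$ the maximum in (1.3) equals $2\Psi(0,\zeta)$. By (4.6), the problem is regular at $0$. ∎

**Proof of Theorem 1.** We have shown that (a) implies (b), and (c) plainly implies (a). Assume (b).

The set $G=\{(k,h(k))\mid|k|=1\}\subset\mathbb R^{d+1}$ is compact and semialgebraic, of dimension $d-1$. Apply Theorem 4, with $N=3d$ and $M=9d^2+9d+4$, and write $\pi=(u,u_0)$. Since

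$$
|u_0(\xi)-h(u(\xi))|\le(1+L)\operatorname{dist}(\pi\xi,G),
$$

the error bound (3.1) gives (4.1) with $\eta=0$. Every unit vector is $u(\xi)$ for some zero $\xi$ of $g$. Hence (4.2) yields $p=h$. The number of constraints is

$$
d+M+3=9d^2+10d+7<9(d+1)^2.\qquad∎
$$

**Proof of sufficiency in Corollary 1.** If $E=\{0\}$, minimize $a\cdot v+x^2$ without constraints. Otherwise it suffices to treat $a=0$ and $E=\mathbb R^d$. Indeed, one can carry out the construction on $E$, substitute the projection of $v$ for the parameter, and add $a\cdot v$ to the objective.

Suppose, then, that $h>0$ away from the origin. The problem (4.4) just constructed has, for each $v$, an optimal solution with $\zeta=|v|^{1/2}(1,\xi)$ and $|\xi|\le R$. For a small $\varepsilon>0$, all these solutions satisfy $\varepsilon|\zeta|^2\le h(v)$. We can therefore add the constraint

$$
\varepsilon|\zeta|^2-f_0(x)\le0
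$$

without changing $p$. The number of constraints is still at most $9(d+1)^2$.

The set $X(0)$ and the critical cone are unchanged, and the same direction verifies the Mangasarian–Fromovitz condition. The multipliers are now the vectors $(y',y'',y_*)\ge0$ with

$$
\sum_jy'_j=\sum_iy''_i=1-y_*.
$$

For $y_*=1$ the Lagrangian is $\varepsilon|\zeta|^2$, so this multiplier lies in $Y^2_+$. Since $Y^2_+$ is relatively open in $Y^1$, it also contains multipliers with all components positive. These belong to $\operatorname{ri}Y^1$. ∎

**Proof of Theorem 3.** By uniform approximation on the unit sphere, we may assume that $h$ is Lipschitz. Take $\eta=\varepsilon$ and choose $\sigma$ as in Lemma 3. Then choose unit vectors $k^1,\dots,k^r$ so dense in the sphere that

$$
\min_i\big[h(k^i)+\sigma(k-k^i)\big]\le h(k)+\varepsilon\quad\text{for }|k|=1.
$$

Use the variables of (3.4) with $N=1$ and monomials up to degree $r$. Let $g$ consist of the four functions (3.4) and a fifth: the affine function of $\omega$ that equals $\prod_{i=1}^r(z-i)$ at $\omega=[z]$. Then $g$ has exactly $r$ zeros, one for each $z\in\{1,\dots,r\}$. Lagrange interpolation provides affine functions $u,u_0$ of $\omega$ whose values at these zeros are $k^i$ and $h(k^i)$.

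Because $\eta>0$, inequality (4.1) holds near the zeros even with $C=0$. On the rest of the ball $|g|$ is bounded away from zero, so (4.1) holds there for large $C$. Lemma 3 with $M=5$ gives the required problem. ∎

The lower estimate comes from a third-order restriction on the surfaces along which a marginal value function can have a convex corner. Restrictions on cubic forms also occur in Landsberg's study of varieties cut out by quadrics [13].

We use two standard facts [3]. A semialgebraic multifunction with nonempty values has a semialgebraic selection. A semialgebraic map on a nonempty open set is of class $C^1$ on some nonempty open subset.

**Proof of Theorem 2.** There is nothing to prove for $d\le6$. For larger $d$, put $N=\lceil d/2\rceil-1$ and $J=\lfloor d/2\rfloor$, so that $d=1+N+J$. Let $r$ be the largest integer less than $d^2/36$.

Consider the systems of cubic forms on $\mathbb R^N$ that can be written as

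$$
C_i=\sum_{j=1}^r\lambda_{ij}A_j\qquad(i=1,\dots,J),\tag{4.7}
$$

with linear forms $\lambda_{ij}$ and quadratic forms $A_j$. They depend polynomially on $r\big(N(N+1)/2+NJ\big)$ parameters. All systems of $J$ cubic forms make up a space of dimension $JN(N+1)(N+2)/6$. The second number is the larger, because $J\le N+1$ gives

$$
\frac{J(N+1)(N+2)}{3(N+1)+6J}\ \ge\ \frac{J(N+2)}9\ \ge\ \frac{d^2}{36}\ >\ r.
$$

We can therefore fix cubic forms $C_1,\dots,C_J$ having no representation (4.7). Define

$$
\gamma(z)=(1,z,C_1(z),\dots,C_J(z)),\qquad K=\{t\gamma(z)\mid t\ge0,\ |z|\le1\},\qquad h=\operatorname{dist}(\cdot,K).
$$

This $h$ satisfies (b). For $|z|<1$, the cone $K$ is a smooth manifold near $\gamma(z)$. Let $\nu_i(z)\in\mathbb R^d$ be the coefficient vector in the identity

$$
\nu_i(z)\cdot\gamma(z')=C_i(z')-C_i(z)-\nabla C_i(z)\cdot(z'-z),\tag{4.8}
$$

its last $J$ entries being the $i$th unit vector. It is nonzero, and it is normal to $K$ at $\gamma(z)$.

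Suppose that $h=p'(v;\cdot)$ for a regular problem. By (2.1), for each $|z|<1$ there are $x\in X(v)$ and $w\in W(v,x)$ with $\varphi_x(\gamma(z),w)=0$. Let $F$ be the face of $W(v,x)$ having $w$ in its relative interior. Let $Y'$ be the face of $Y^1(v,x)$ on which the maximum defining $\varphi_x(\gamma(z),w)$ is attained.

There are finitely many triples $(x,F,Y')$, and each occurs for a semialgebraic set of points $z$. One triple therefore occurs throughout a nonempty open set $U$. Fix it, let $\mathcal F$ be the linear span of $F$, and let $\mathcal E$ be the linear span of the pairs $(a_x(y),H_x(y))$ for $y\in Y'$. Then

$$
\dim\mathcal E\le\dim Y^1(v,x)+1.\tag{4.9}
$$

Choose the corresponding $w=w(z)$ semialgebraically on $U$. Every $y\in Y'$ attains the maximum value $0$, so by linearity

$$
a\cdot\gamma(z)+w(z)\cdot Hw(z)=0\quad\text{for all }(a,H)\in\mathcal E,\ z\in U.\tag{4.10}
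$$

For $k\in\mathbb R^d$, $w'\in\mathcal F$ and small $t\ge0$, formula (2.1) gives

$$
\varphi_x\big(\gamma(z)+tk,\ w(z)+tw'\big)\ge h(\gamma(z)+tk),
$$

with equality at $t=0$. The right derivative of the right side at $t=0$ is the distance from $k$ to the tangent space of $K$ at $\gamma(z)$. Consequently

$$
\max_{y\in Y'}\big[a_x(y)\cdot k+2w'\cdot H_x(y)w(z)\big]\ge\frac{\nu_i(z)\cdot k}{|\nu_i(z)|}\quad\text{for all }(k,w')\in\mathbb R^d\times\mathcal F.
$$

By the separation theorem, some $y\in Y'$ has $a_x(y)=\nu_i(z)/|\nu_i(z)|$ and $H_x(y)w(z)\perp\mathcal F$. After rescaling, we have symmetric matrices $H_i(z)$ such that

$$
(\nu_i(z),H_i(z))\in\mathcal E,\qquad H_i(z)w(z)\perp\mathcal F.\tag{4.11}
$$

Choose them semialgebraically, and shrink $U$ so that $w$ and all the $H_i$ are of class $C^1$.

Take $z,z'\in U$ and put $\Delta=w(z')-w(z)$. Both $w(z)$ and $w(z')$ lie in $\mathcal F$, so (4.10) and (4.11) give

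$$
\Delta\cdot H_i(z)\Delta=w(z')\cdot H_i(z)w(z')=-\nu_i(z)\cdot\gamma(z').
$$

Interchange $z$ and $z'$, subtract, and use (4.8):

$$
\begin{aligned}
\Delta\cdot\big(H_i(z)-H_i(z')\big)\Delta
&=\big(\nabla C_i(z)+\nabla C_i(z')\big)\cdot(z'-z)-2\big(C_i(z')-C_i(z)\big)\\
&=C_i(z'-z).
\end{aligned}
$$

The last step holds because, for a polynomial $f$ of degree at most three in one variable, $f'(0)+f'(1)-2(f(1)-f(0))$ is the coefficient of its cubic term.

Fix $z$, put $z'=z+tb$ with $b\in\mathbb R^N$, divide by $t^3$ and let $t\to0$. Writing $D$ for differentiation in $z$, we obtain

$$
C_i(b)=-\big(Dw(z)b\big)\cdot\big(DH_i(z)b\big)\big(Dw(z)b\big).\tag{4.12}
$$

Let $G_1,\dots,G_q$ be a basis of the space of matrices occurring in $\mathcal E$. Then $-DH_i(z)b=\sum_j\lambda_{ij}(b)G_j$ for certain linear forms $\lambda_{ij}$. The quadratic forms $A_j(b)=(Dw(z)b)\cdot G_j(Dw(z)b)$ do not depend on $i$, and (4.12) becomes

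$$
C_i=\sum_{j=1}^q\lambda_{ij}A_j\qquad(i=1,\dots,J).
$$

By the choice of the cubic forms, $q>r$, that is, $q\ge d^2/36$. Since $q\le\dim\mathcal E$, the theorem follows from (4.9). ∎
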